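\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathtools,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dom}{dom}
\newcommand{\prox}{\mathrm{Prox}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\ve}{\boldsymbol{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\epsilon}

\title{\bf On Limit Cycles of Distributed ADMM\\ With a Fixed Number of Consensus Steps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

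\begin{abstract}
This paper concerns decentralised minimisation of a sum of smooth nonconvex losses and a convex regulariser. The Distributed ADMM of Mafakheri, Manton and Shames runs a consensus loop before each proximal step. A loop of fixed length leaves a bias, and we ask for which regularisers the iterates at least come to rest. For symmetric weights and inexact averaging, we prove that a large penalty guarantees this exactly when the regulariser is a quadratic on an affine subspace or has its domain in a line. Every other closed convex regulariser, given a small enough weight, admits smooth losses with an attracting periodic orbit, whatever the graph, the penalty and the length of the loop. For the $\ell_1$ norm this happens at every weight. Moving half of the consensus steps behind the proximal step excludes cycles for all regularisers, and for nonsingular weights no other division does. We also construct sparse PCA instances on which the original iteration rotates forever.
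\end{abstract}

\section{Introduction}
Consider $n\ge2$ agents on a connected undirected graph that cooperate to solve
\begin{equation}\label{P}
 \underset{x\in\RR^p}{\text{minimize}}\quad \sum_{i=1}^n f_i(x)+\mu g(x).
\end{equation}
The loss $f_i$ is smooth, possibly nonconvex, and known only to agent $i$. The convex regulariser $g$ and its weight $\mu>0$ are known to all. Mafakheri, Manton and Shames \cite{MMS} decentralise ADMM for \eqref{P} by replacing the central average with an inner consensus loop. Their analysis lets the length of this loop grow logarithmically, while their experiments compare different numbers $\tau$ of consensus steps per iteration. They note that a single step need not give convergence.

With $\tau$ fixed, convergence could fail in two ways. The iterates could stop at a slightly wrong point, which is a familiar effect (see \cite{LSY} for a recent instance). They could also never stop. We determine when the second failure is possible. It turns out to be caused by the regulariser, whose inclusion is the purpose of \cite{MMS}.

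The closest result we know is due to Iakovidou and Wei \cite{IW}. For $g\equiv0$ and symmetric positive definite weights, they find a Lyapunov function for a gradient step followed by $\tau$ consensus steps. Under coercivity and a Kurdyka--{\L}ojasiewicz assumption they obtain convergence, with a bias that decays geometrically in $\tau$. Proximal versions, with consensus before \cite{CO} or after \cite{VS} the proximal step, were developed for convex problems. Zeng and Yin \cite{ZY} allow nonconvex losses and a regulariser, but their method does not mix the gradients, so more consensus steps do not remove its bias. Gradient tracking \cite{SS} removes the bias through an additional state variable, and lies outside the family studied here.

Some of our tools have precedents. Charles and Rush \cite{CR} observe that compositions of gradient maps need not be gradient maps, and exhibit circular motion in federated averaging. Producing cycles by interpolation is the approach of \cite{GDT}. In the other direction, splitting methods are known to descend when the map in the proximal position is a suitable gradient \cite{TP,HLP}, and $A^T\circ\prox\circ A$ is known to be a proximal map when $\|A\|\le1$ \cite{Com}. Our main work is the converse, for an arbitrary closed convex $g$. The contributions are as follows.
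\begin{itemize}
\item We classify the regularisers and consensus matrices for which a large penalty brings all bounded runs to rest. In all other cases we construct attracting cycles. The classification covers ADMM and the proximal gradient method.
\item We show that dividing the consensus steps equally around the proximal step works for every $g$, under the penalty condition of \cite{MMS} and with no additional communication. For symmetric nonsingular weights it is the only such division.
\item We show that the original order can fail even for the quadratic losses of the sparse PCA problem used in \cite{MMS}.
\end{itemize}

Section~\ref{sec:pre} collects notation and standard facts. Section~\ref{sec:main} states the results and Section~\ref{sec:proof} proves them. Section~\ref{sec:pca} treats sparse PCA, and Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}
\subsubsection*{Notations}
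We write $[n]=\{1,\dots,n\}$. The vector of ones and the coordinate vectors of $\RR^n$ are $\one$ and $\ve_j$, and $\Pi=n^{-1}\one\one^T$. Unmarked norms are Euclidean or spectral, and inequalities between vectors are entrywise. Local variables are stacked as $x=(x_1,\dots,x_n)\in(\RR^p)^n$, with average $\bar x$. An $n\times n$ matrix acts by $(Ax)_i=\sum_jA_{ij}x_j$, and a map on $\RR^p$ acts on each block. We put $x_\perp=(I-\Pi)x$ and $m\otimes v=(m_1v,\dots,m_nv)$ for $m\in\RR^n$, $v\in\RR^p$.

A \emph{loop} is a continuous map defined on $\TT=\RR/\mathbb Z$. For a loop $v$ and a $C^1$ loop $w$, let
\[ [v,w]=\int_0^1\langle v(\theta),w'(\theta)\rangle\,d\theta . \]
This bracket vanishes if either loop is constant, and it is antisymmetric on $C^1$ loops.

\subsubsection*{Graphs}
A \emph{weight matrix} of the graph is a doubly stochastic $W$ whose positive entries are those on the diagonal and on the edges. A consensus step multiplies by $W$. For any doubly stochastic $A$, set $\rho_A=\|A-\Pi\|\le1$. Since $W^TW$ is symmetric, stochastic and primitive, $\rho_W<1$.

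\subsubsection*{Subdifferentials and Proximal Maps}
For proper closed convex $g$, let $\prox_{\gamma g}(y)=\argmin_u\{\gamma g(u)+\frac12\|u-y\|^2\}$. We call $g$ a \emph{generalised quadratic} if its domain is an affine subspace on which it is a polynomial of degree at most two. In that case $\prox_{\gamma g}(y)=Jy+b$ with $J$ symmetric and $0\preceq J\preceq I$.

\begin{lemma}[{\cite[Chs.~12, 16, 23]{BC}}]\label{lem:prox}
Let $g$ be proper, closed and convex, and let $\gamma>0$.
\begin{enumerate}[(i)]
\item $\prox_{\gamma g}$ is nonexpansive and is the gradient of the convex function $(\gamma g+\frac12\|\cdot\|^2)^*$.
\item $u=\prox_{\gamma g}(y)$ if and only if $y-u\in\gamma\partial g(u)$.
\item If $\partial g(x)$ is nonempty with least-norm element $\xi$, then $(x-\prox_{\gamma g}(x))/\gamma$ has norm at most $\|\xi\|$ and tends to $\xi$ as $\gamma\to0$.
\end{enumerate}
\end{lemma}

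A function is \emph{$L$-smooth} if its gradient is $L$-Lipschitz. We use Whitney's extension theorem in the following form.

\begin{lemma}[\cite{Wells}]\label{lem:whitney}
Suppose that finitely many triples $(x^r,\phi^r,a^r)\in\RR^p\times\RR\times\RR^p$ satisfy, for all $r,s$,
\[ \|a^s-a^r\|\le K\|x^s-x^r\|,\qquad |\phi^s-\phi^r-\langle a^r,x^s-x^r\rangle|\le K\|x^s-x^r\|^2 . \]
Then some $C_pK$-smooth function $\phi$ on $\RR^p$ has $\phi(x^r)=\phi^r$ and $\nabla\phi(x^r)=a^r$, where $C_p$ depends only on $p$.
\end{lemma}

\section{Algorithm And The Main Results}\label{sec:main}
Let $A$ and $B$ be the products of the consensus steps taken before and after the proximal step, and put $M=BA$. We assume throughout:
\begin{enumerate}[label=(A\arabic*)]
\item Every $f_i$ is $L$-smooth, and the penalty satisfies $\beta>L>0$.
\item The regulariser $g$ is proper, closed and convex.
\item The matrices $A$ and $B$ are doubly stochastic, and $\rho:=\rho_A\rho_B<1$.
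\end{enumerate}
For the construction of cycles we also assume:
\begin{enumerate}[label=(A\arabic*),start=4]
\item\label{A4} Either $B=I$ or $A$ is nonsingular.
\end{enumerate}
Put $\gamma=\mu/(n\beta)$, $P=\prox_{\gamma g}$ and $D(z)=BP(Az)$. The algorithm is
\begin{subequations}\label{alg}
\begin{align}
 x_0^{r+1}&=D(x^r+\lambda^r/\beta),\\
 x_i^{r+1}&=\argmin_{v\in\RR^p}\ f_i(v)+\langle v,\lambda_i^r\rangle+\tfrac\beta2\|v-x_{0,i}^{r+1}\|^2,\\
 \lambda_i^{r+1}&=\lambda_i^r+\beta(x_i^{r+1}-x_{0,i}^{r+1}),
\end{align}
\end{subequations}
where $x_0=(x_{0,1},\dots,x_{0,n})$. The Distributed ADMM of \cite{MMS} with $\tau$ inner steps is the case $A=W^\tau$, $B=I$, which satisfies (A3) and \ref{A4} for every weight matrix. We call the case $B=A^T$ \emph{balanced}.

A run \emph{settles} if $x^{r+1}-x^r\to0$ and $\lambda^{r+1}-\lambda^r\to0$. Its limit points are then fixed points of \eqref{alg}. An \emph{attracting cycle} is a nonconstant periodic run to which all runs with nearby initial data $(x^0,\lambda^0)$ converge geometrically.

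\begin{theorem}\label{thm:main}
Consider the conditions
\begin{enumerate}[(a)]
\item $B=A^T$ or $A=\Pi$;
\item $g$ is a generalised quadratic and $M=M^T$;
\item $\dom g$ is contained in a line.
\end{enumerate}
The following statements hold.
\begin{enumerate}[(i)]
\item Suppose that one of (a)--(c) holds. There is $C=C(A,B)$ such that, for every $\mu>0$, all $L$-smooth losses and every $\beta>CL$, each bounded run settles. One can take $C=2$ under (a) and $C=(2+\rho)/(1-\rho)$ under (b).
\item Suppose that \ref{A4} holds and that (a)--(c) all fail. For every $\beta>L>0$ there is $\mu_0>0$ such that, for each $\mu\in(0,\mu_0)$, there are $L$-smooth $C^\infty$ losses for which \eqref{P} is coercive and \eqref{alg} has an attracting cycle.
\item If in (ii) $g$ is the $\ell_1$ norm, with or without the indicator of the Euclidean unit ball added, then every $\mu>0$ is allowed, and the orbit of each agent can be given diameter greater than $1$.
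\end{enumerate}
\end{theorem}

Call $g$ \emph{safe} for $(A,B)$ if a constant $C$ as in (i) exists. Specialising the theorem answers our question.

\begin{corollary}\label{cor}
Let $W\ne\Pi$ be a symmetric weight matrix and let $\tau\ge1$. A regulariser is safe for $(W^\tau,I)$ if and only if it is a generalised quadratic or its domain lies in a line. If $W$ is nonsingular and $0\le j\le\tau$, any other regulariser is safe for $(W^j,W^{\tau-j})$ if and only if $j=\tau/2$.
\end{corollary}

The next result describes the balanced algorithm. For symmetric $W$, even $\tau$ and $A=B=W^{\tau/2}$, we have $\rho=\rho_W^\tau$.

\begin{theorem}\label{thm:bal}
Let $B=A^T$ and $\beta>2L$. Every bounded run has $\sum_r\|x^{r+1}-x^r\|^2<\infty$, and it converges if $g$ and the $f_i$ are semialgebraic. All runs are bounded if $\dom g$ is bounded. At a fixed point, with $H=\|\lambda_\perp\|/(\beta(1-\rho))$,
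\[
 \|x_\perp\|\le\rho H,\qquad
 \Big\|\bar x-P\Big(\bar x-\frac1{n\beta}\sum_i\nabla f_i(\bar x)\Big)\Big\|\le \frac{\sqrt\rho\,H}{\sqrt n}+\frac{L\rho H}{\beta\sqrt n}.
\]
If $P$ has a $K$-Lipschitz Jacobian on the ball of radius $\sqrt\rho H$ about $\bar x+\bar\lambda/\beta$, then $\sqrt\rho H/\sqrt n$ can be replaced by $K\rho H^2/(2n)$.
\end{theorem}

\begin{remark}
The proofs apply equally to the proximal gradient iteration $x^{r+1}=D\big((x_i^r-\nabla f_i(x_i^r)/\beta)_i\big)$, with $\lambda_i:=-\nabla f_i(x_i)$. Thus the Lyapunov analysis of \cite{IW} has no extension to general regularisers, whether the proximal step comes before or after the consensus loop.
\end{remark}

\begin{remark}
The restriction $\mu<\mu_0$ cannot be dropped in general: if $g$ is strongly convex and $\beta>2L$, a large weight makes the iteration a contraction. Our losses depend on $A,B,\beta$ and $\mu$. The theorem therefore concerns guarantees over the class of $L$-smooth losses, and does not assert that cycles are typical. It says nothing against a growing number of consensus steps.
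\end{remark}

\section{Proof of the main results}\label{sec:proof}
Put $\ell=L/\beta<1$, $\phi_i=f_i/\beta$ and $\Phi(x)=\sum_i\phi_i(x_i)$. For $r\ge1$, the optimality condition in \eqref{alg} gives $\lambda_i^r=-\nabla f_i(x_i^r)$. After one step the algorithm is therefore equivalent to
\begin{equation}\label{rec}
 x^{r+1}+\kappa(a^{r+1}-a^r)=D(z^r),\qquad z^r=x^r-a^r,\qquad a^r=\nabla\Phi(x^r),
\end{equation}
with $\kappa=1$. The proximal gradient iteration is $\kappa=0$, and we treat both values together. Since $I+\kappa\nabla\Phi$ is a homeomorphism, \eqref{rec} determines $x^{r+1}$. We write $\Delta x^r=x^{r+1}-x^r$, and likewise for other sequences. Note that $M-\Pi=(B-\Pi)(A-\Pi)$ has norm at most $\rho$. Hence $E:=M-I$ has kernel $\RR\one$ and range $\one^\perp$.

\subsection{Runs that settle}
The first lemma adapts the envelope argument of \cite{TP,HLP}.

\begin{lemma}\label{lem:descent}
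Suppose that $D=\nabla\Psi$, where $\Psi+\frac\nu2\|\cdot\|^2$ is convex and $\nu\ge0$. Let $\Theta=(\frac12\|\cdot\|^2-\Phi)^*$ and $\mathcal E=\Theta-\Psi$. Then
\[ \mathcal E(z^{r+1})-\mathcal E(z^r)\le-\tfrac{1+\ell}2\big(1-2\ell-\nu(1+\ell)\big)\|\Delta x^r\|^2 . \]
\end{lemma}
\begin{proof}
We have $\Theta(z^r)=\langle x^r,z^r\rangle-\frac12\|x^r\|^2+\Phi(x^r)$. With \eqref{rec} this gives
\begin{align*}
 \Theta(z^{r+1})-\Theta(z^r)&=\langle x^{r+1},\Delta z^r\rangle-\tfrac12\|\Delta x^r\|^2+\Phi(x^{r+1})-\Phi(x^r)-\langle a^r,\Delta x^r\rangle,\\
 \Psi(z^{r+1})-\Psi(z^r)&\ge\langle x^{r+1}+\kappa\Delta a^r,\Delta z^r\rangle-\tfrac\nu2\|\Delta z^r\|^2 .
\end{align*}
The vector $a^r+\kappa\Delta a^r$ is the gradient of $\Phi$ at $x^r$ or at $x^{r+1}$. Therefore
\[ \Phi(x^{r+1})-\Phi(x^r)-\langle a^r+\kappa\Delta a^r,\Delta x^r\rangle\le\tfrac\ell2\|\Delta x^r\|^2 . \]
The change of $\mathcal E$ is thus at most $-\frac{1-\ell}2\|\Delta x^r\|^2+\|\Delta a^r\|^2+\frac\nu2\|\Delta z^r\|^2$. Now use $\|\Delta a^r\|\le\ell\|\Delta x^r\|$ and $\|\Delta z^r\|\le(1+\ell)\|\Delta x^r\|$.
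\end{proof}

Under (c) the map $D$ need not be a gradient, and we use the order of the line instead.

\begin{lemma}\label{lem:line}
If (c) holds and $\ell$ is small enough in terms of $A$ and $B$, then $\Delta x^r\to0$ on every bounded run.
\end{lemma}
\begin{proof}
Let $J$ be diagonal with entries in $[0,1]$, and let $d\in\RR^n$ satisfy $\|d\|\le1$. We claim that $\|BJAd\|=1$ forces $d=\pm\one/\sqrt n$. This is clear if $\rho_A<1$. Otherwise $\rho_B<1$, so $JAd=\pm\one/\sqrt n$. Then $\pm\one^Td=\pm\one^TAd\ge\sqrt n$, which proves the claim. By compactness there is $\eps_0=\eps_0(A,B)>0$ such that, for all such $J$ and $d$,
\begin{equation}\label{cone}
 \|BJAd\|\ge1-\eps_0\quad\Longrightarrow\quad d\ge\frac{\one}{2\sqrt n}\ \text{ or }\ d\le-\frac{\one}{2\sqrt n}.
\end{equation}
Take $\ell<1/(8\sqrt n)$ with $(1-3\ell)/(1+2\ell)\ge1-\eps_0$.

After a translation, $\dom g\subset\RR e$ for a unit vector $e$. Then $P(y)=\varpi(\langle y,e\rangle)e$, where $\varpi$ is nondecreasing and $1$-Lipschitz. Put $s^r=(\langle z_i^r,e\rangle)_i$, so that $D(z^r)=(B\varpi(As^r))\otimes e$. Hence $D(z^{r+1})-D(z^r)=(BJ_rA\Delta s^r)\otimes e$ with $J_r$ as above.

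Let $T(s)_i$ be the value of the increasing function $t\mapsto t-\langle\nabla\phi_i(te),e\rangle$ at $t=(B\varpi(As))_i$. The map $T$ preserves order. Since $\|x^{r+1}-D(z^r)\|\le\ell\|\Delta x^r\|$, we have $\|s^{r+1}-T(s^r)\|\le(1+\ell)\ell\|\Delta x^r\|$.

Suppose that $X=\limsup\|\Delta x^r\|>0$. For all large $r$,
\[ \|\Delta s^r\|\le(1+2\ell)X,\qquad \|s^{r+1}-T(s^r)\|\le2\ell X . \]
Differencing \eqref{rec} gives $\limsup\|BJ_rA\Delta s^r\|\ge(1-2\ell)X$. By \eqref{cone}, $\pm\Delta s^r\ge X\one/(2\sqrt n)$ infinitely often with a fixed sign. The two signs are symmetric, so take it to be $+$. If $r$ is such an index, is large, and $s^j\ge s^r$ for some $j\ge r$, then
\[ s^{j+1}\ge T(s^r)-2\ell X\one\ge s^{r+1}-4\ell X\one\ge s^r+cX\one,\qquad c=\frac1{2\sqrt n}-4\ell>0 . \]
By induction, $s^j\ge s^r+cX\one$ for all $j>r$. As there are infinitely many such $r$, the run is unbounded, a contradiction.
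\end{proof}

\subsection{From circulation to cycles}
In this subsection $D$ may be any nonexpansive map of $(\RR^p)^n$.

\begin{definition}
An \emph{$\ell$-cycle} for $D$ consists of $\ell$-smooth $C^\infty$ functions $\phi_i$ and a solution of \eqref{rec} with least period $N\ge2$, such that, for some $\delta>0$, each $\nabla^2\phi_i$ equals $\delta I$ near every $x_i^r$ and outside a compact set.
\end{definition}

\begin{lemma}\label{lem:stable}
An $\ell$-cycle attracts all nearby solutions of \eqref{rec} geometrically. If $\widetilde D$ is nonexpansive and close enough to $D$ at the $N$ points $z^r$, then $\widetilde D$ also has an $\ell$-cycle.
\end{lemma}
\begin{proof}
Choose disjoint closed balls of radius $R$ about the points $x^r$, with $\nabla^2\Phi=\delta I$ on a neighbourhood of each. Suppose that $\|\widetilde D(z^r)-D(z^r)\|\le\delta R$ for all $r$. For $\|v\|\le R$, put
\[ v^+=\frac{\widetilde D(z^r+(1-\delta)v)-D(z^r)+\kappa\delta v}{1+\kappa\delta}. \]
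Then $\|v^+\|\le R$. It follows that $x^{r+1}+v^+$ is the successor of $x^r+v$ in the recursion for $\widetilde D$. The map $v\mapsto v^+$ is Lipschitz with constant $1-\delta/(1+\kappa\delta)<1$. The contraction principle, applied to $N$ consecutive steps, gives both assertions.
\end{proof}

\begin{lemma}\label{lem:interp}
Let $K\ge1$, $\delta>0$, $N\ge2$ and $h=1/N$. Suppose that $N$-periodic sequences $x^r,a^r\in\RR^p$ satisfy
\begin{gather}
 \|\Delta x^r\|\le Kh,\qquad \|x^{r+j}-x^r\|\ge jh/K\quad(1\le j\le N/2),\label{i1}\\
 \|\Delta a^r\|\le K\delta h,\qquad |S|\le K\delta h,\quad\text{where }S=\sum_{r=0}^{N-1}\langle a^r,\Delta x^r\rangle.\label{i2}
\end{gather}
Then there is a $C(K,p)\delta$-smooth $C^\infty$ function $\phi$ with $\nabla\phi(x^r)=a^r$, whose Hessian is $\delta I$ near every $x^r$ and outside a compact set.
\end{lemma}
\begin{proof}
Define a periodic sequence by $\phi^0=0$ and $\Delta\phi^r=\langle a^r,\Delta x^r\rangle-hS$. For $1\le j\le N/2$,
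\[ \|a^{r+j}-a^r\|\le K\delta jh,\qquad |\phi^{r+j}-\phi^r-\langle a^r,x^{r+j}-x^r\rangle|\le 2K^2\delta(jh)^2 . \]
By \eqref{i1}, the hypotheses of Lemma~\ref{lem:whitney} hold for all ordered pairs with constant $3K^4\delta$. Let $\phi$ be the resulting function, and put $q_r(x)=\phi^r+\langle a^r,x-x^r\rangle+\frac\delta2\|x-x^r\|^2$.

Fix a compactly supported $C^\infty$ function $\chi$ equal to one near $0$. If $\psi$ is $L'$-smooth and vanishes with its gradient at $x_*$, the product rule shows that $\chi((\cdot-x_*)/R)\psi$ is $O(L')$-smooth, uniformly in $R>0$. Add to $\phi$ the functions $\chi((\cdot-x^r)/R)(q_r-\phi)$, with $R$ so small that their supports are disjoint. Then replace $\phi$ by $q_0+\chi((\cdot-x^0)/R')(\phi-q_0)$ with $R'$ large. The result equals $q_r$ near $x^r$ and $q_0$ far away. Finally, convolve with an even mollifier of small support. This does not change the gradient of a quadratic.
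\end{proof}

The next lemma is the central construction. All agents travel slowly around nearly the same curve $\Gamma$. A loss does no net work around a closed curve, so the circulation of $D$ has to sustain the motion. Small phase shifts $k_i$ share this circulation equally among the agents, and the period is chosen to use it up.

\begin{lemma}\label{lem:loop}
Let $\Gamma,\eta$ be $C^\infty$ loops in $\RR^p$, where $\Gamma$ is an embedding and
\begin{equation}\label{orth}
 [\Gamma,\eta]=[\Gamma',\eta]=0 .
\end{equation}
Let $m\in\RR^n$ and $\ell\in(0,1)$. There is $\delta_0=\delta_0(\Gamma,\eta,m,M,\ell)>0$ such that the following holds for $0<\delta<\delta_0$. Put
\[ z=c+\one\otimes\Gamma+\delta\,m\otimes\eta,\qquad z_\eps=z+\eps(v+k\otimes\Gamma'), \]
where $c$ is a constant and $v$ is a $C^\infty$ loop in $(\RR^p)^n$. Let $D_\eps$, $\eps>0$, be nonexpansive maps. Suppose that there are a constant $d$ and a loop $w$ such that, for every $k\in\RR^n$ with $(Ak)_1=0$,
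\begin{equation}\label{exp}
 D_\eps(z_\eps)=Mz_\eps+d+\eps w+o(\eps)\quad\text{uniformly on }\TT .
\end{equation}
Suppose also that $\omega:=[w+(M-M^T)v,z]\ne0$. Then $D_\eps$ has an $\ell$-cycle for all small $\eps$. The orbit of each agent is within Hausdorff distance $O(\delta)$ of a translate of $\Gamma(\TT)$.
\end{lemma}
\begin{proof}
Reversing all loops if necessary, assume that $\omega>0$. Put $\sigma=[\Gamma',\Gamma]>0$, $\tilde v=v+k\otimes\Gamma'$ and
\[ \omega_i(k)=[(E\tilde v+w)_i,z_i]+[(Ez)_i,\tilde v_i]. \]
The loop $(Ez)_i$ is a constant plus $\delta(Em)_i\eta$. Hence \eqref{orth} gives
\begin{equation}\label{br}
 [(Ez)_i,z_i]=0,\qquad[\Gamma',z_i]=\sigma,\qquad\omega_i(k)=\omega_i(0)+\sigma(Ek)_i .
\end{equation}
Since $[Ez,v]=-[E^Tv,z]$, we have $\sum_i\omega_i(0)=\omega$. The range of $E$ is $\one^\perp$, so we can fix $k$ with $\omega_i(k)=\omega/n$ for all $i$. Adding a multiple of $\one$ to $k$ ensures $(Ak)_1=0$.

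Let $N=\lceil n\sigma/(\eps\omega)\rceil$ and $h=1/N$, so that $\eps\omega/n-h\sigma=o(h)$. Here and below, $o(\cdot)$ refers to $\eps\to0$ with everything else fixed. Estimates $O(\cdot)$ hold once $\eps$ is small enough, with constants depending only on $\Gamma,\eta,m,M$. In particular, a term $o(\eps)$ or $o(h)$ is $O(\delta h)$.

Define $N$-periodic sequences by
\[
 z^r=z_\eps(rh),\qquad b^r=D_\eps(z^{r-1})-z^r,\qquad
 a^r=\begin{cases}b^r,&\kappa=0,\\ \sum_{j\ge0}2^{-j-1}b^{r-j},&\kappa=1,\end{cases}
\]
and $x^r=z^r+a^r$. Then $a^r+\kappa(a^r-a^{r-1})=b^r$, which is the first equation of \eqref{rec}. It remains to realise $a_i^r$ as a gradient at $x_i^r$.

Consider the loop $q=Ez_\eps+d+\eps w-h\,\one\otimes\Gamma'$. Since $Mz'=\one\otimes\Gamma'+O(\delta)$, \eqref{exp} gives $b^r=q(rh)+O(\delta h)$. On an interval of length $h$, the loop $Ez$ varies by $O(\delta h)$. The other terms of $q$ vary by $o(h)$, by uniform continuity. Therefore $\Delta b^r=O(\delta h)$, and consequently
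\[ \Delta a^r=O(\delta h),\qquad a^r=q(\theta)+O(\delta h)\quad\text{for }rh\le\theta\le(r+1)h . \]
Thus $\Delta x_i^r=\Gamma((r+1)h)-\Gamma(rh)+O(\delta h)$. As $\Gamma$ is bi-Lipschitz on $\TT$, this proves \eqref{i1} for small $\delta$. It also proves the assertion about the orbits.

By periodicity, $\sum_r\langle a_i^r,\Delta a_i^r\rangle=-\frac12\sum_r\|\Delta a_i^r\|^2=O(\delta^2h)$. The loop $z_{\eps,i}$ has length $O(1)$. Using \eqref{br}, we obtain
\[
 \sum_{r=0}^{N-1}\langle a_i^r,\Delta x_i^r\rangle=[q_i,z_{\eps,i}]+O(\delta h)
 =\eps\,\omega_i(k)-h\sigma+O(\delta h)=O(\delta h).
\]
So \eqref{i1} and \eqref{i2} hold for every agent, with $K$ independent of $\delta$. Lemma~\ref{lem:interp} completes the proof, provided that $C(K,p)\delta_0\le\ell$.
\end{proof}

\subsection{Finding the circulation}
In this subsection we assume that $p\ge2$, that \ref{A4} holds and that (a) fails. We first show that agents can be placed at different points of $\RR^p$ after the consensus steps.

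\begin{lemma}\label{lem:place}
After relabelling the agents, there is $\alpha\in\RR^n$ such that $t=A\alpha\in[0,1]^n$ and:
\begin{enumerate}[(i)]
\item the set $Z=\{j:t_j=0\}$ contains $1$, and the rows of $A$ indexed by $Z$ coincide;
\item $(B-A^T)(\varphi(t_j))_{j\in[n]}\ne0$ for every real function $\varphi$ with $\varphi(0)\ne\varphi(1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $A$ is nonsingular, label the agents so that $(B-A^T)\ve_1\ne0$ and take $t=\one-\ve_1$. Then (ii) follows from $(B-A^T)\one=0$.

Suppose that $B=I$. Since $A\ne\Pi$, its rows are not all equal. Choose $\alpha$ so that distinct rows give distinct $t_j$. Rescale $\alpha$ and add a multiple of $\one$ to obtain $\min_jt_j=0$ and $\max_jt_j=1$. The vector $(\varphi(t_j))_j$ is then nonconstant, while the kernel of $I-A^T=-E^T$ is $\RR\one$.
\end{proof}

The first source of circulation is a kink or a boundary along which some of the agents slide.

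\begin{lemma}\label{lem:kink}
Let $e$ be a unit vector and let $U$ be relatively open in $\{u:\langle u,e\rangle\ge0\}$. Let $Q:\RR^p\to\RR^p$ be nonexpansive. Suppose that, for some $\xi\in\RR^p$ and $s_0>0$,
\begin{equation}\label{kink}
 Q(u+\xi-se)=u\quad\text{whenever }u\in U,\ 0\le s\le s_0,\ s\langle u,e\rangle=0 .
\end{equation}
Let $\Gamma$ be a $C^\infty$ embedded loop in $U$ that maps an open arc of $\TT$ into $e^\perp$. For every $\ell\in(0,1)$, the map $z\mapsto BQ(Az)$ has $\ell$-cycles in which the orbits of the agents are arbitrarily close to translates of $\Gamma(\TT)$.
\end{lemma}
\begin{proof}
Choose $C^\infty$ functions $\chi$ and $\psi\ge0$, supported in the arc, with $\int\psi\chi'\ne0$. Then $\eta=\chi e$ satisfies \eqref{orth}, and $[\psi e,\Gamma]=0$.

Let $\one_Z$ be the indicator vector of $Z$. By Lemma~\ref{lem:place}, some $m$ has $m^T(B-A^T)\one_Z\ne0$. Adding a multiple of $\one$ to $m$ does not change this number, so we may assume $(Am)_1=0$. Then $Am$ vanishes on $Z$, and hence $m^TB\one_Z\ne0$.

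In Lemma~\ref{lem:loop} take $c=\one\otimes\xi+c_0\,\alpha\otimes e$ with $c_0>0$ small and fixed, and $v=-\one\otimes\psi e$. For $j\in Z$ we have $(Az_\eps)_j=\Gamma+\xi-\eps\psi e$, which $Q$ maps to $\Gamma$. For $j\notin Z$, the loop $(Az_\eps)_j-\xi$ is close to $\Gamma+c_0t_je$ when $\delta$ and $\eps$ are small. It therefore lies in $U$ and equals $Q((Az_\eps)_j)$. Thus
\[ BQ(Az_\eps)=Mz_\eps-\one\otimes\xi+\eps w,\qquad w=(B\one_Z)\otimes\psi e . \]
Finally $(M-M^T)v=0$, so $\omega=\delta\,m^TB\one_Z\int\psi\chi'\ne0$.
\end{proof}

The second source is nonconstant curvature. For orthonormal $e,\tilde e$ and $\varrho>0$, define
\begin{equation}\label{circle}
 \Gamma(\theta)=\varrho\,(e\cos2\pi\theta+\tilde e\sin2\pi\theta),\qquad
 \eta(\theta)=\tfrac1{2\pi}(e\sin2\pi\theta+\tilde e\cos2\pi\theta).
\end{equation}
These loops satisfy \eqref{orth}.

\begin{lemma}\label{lem:curved}
Suppose that $\Omega=\operatorname{int}\dom g$ is nonempty, that no subdifferential of $g$ has dimension one, and that $g$ is not a polynomial of degree at most two on $\Omega$. For every $\ell\in(0,1)$ and all small $\gamma$, the map $z\mapsto B\prox_{\gamma g}(Az)$ has an $\ell$-cycle.
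\end{lemma}
\begin{proof}
Let $\mathcal S$ be the set of points of $\Omega$ where $g$ is not differentiable. We first check that almost every translate of a given $C^1$ loop $y$ avoids $\mathcal S$ (cf.~\cite{Zaj}). If $x\in\mathcal S$, the convex set $x+\partial g(x)$ has dimension at least two. It therefore meets an affine subspace $F$ obtained by fixing two coordinates at rational values, and then $x\in\prox_g(F)$. There are countably many such $F$. Each set $\prox_g(F)-y(\TT)$ is a Lipschitz image of $\RR^{p-1}$ and so is null. This proves the claim.

For the loops \eqref{circle}, the function
\[ \Lambda(b)=[\nabla g(b+\Gamma),\eta] \]
is thus defined almost everywhere on the open convex set $U=\{b:b+\Gamma(\TT)\subset\Omega\}$. We next show that, for some $\varrho,e,\tilde e$, it is not almost everywhere constant.

Suppose otherwise. Let $\tilde g$ be a mollification of $g$ at radius $s$, defined on the convex set $\Omega_s=\{x:\operatorname{dist}(x,\Omega^c)>s\}$, and let $G=\nabla^2\tilde g$. Fix $b,b'\in\Omega_s$. For small $\varrho$, Fubini's theorem shows that
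\[ [\nabla\tilde g(b+\Gamma),\eta]=\tfrac\varrho2\big(e^TG(b)e-\tilde e^TG(b)\tilde e\big)+o(\varrho) \]
is unchanged when $b$ is replaced by $b'$. As $e,\tilde e$ are arbitrary, all eigenvalues of $G(b)-G(b')$ are equal. Hence $G(b)=G_0+\psi(b)I$ for a scalar function $\psi$. For $j\ne l$ we get $\partial_j\psi=\partial_jG_{ll}=\partial_lG_{jl}=0$. So $\tilde g$ has degree at most two. Letting $s\to0$ shows the same for $g$ on $\Omega$, a contradiction.

Fix loops \eqref{circle} for which $\Lambda$ is not almost everywhere constant. Call $b\in U$ \emph{good} if $b+\Gamma+\delta A_{jl}\eta$ avoids $\mathcal S$ for all $j,l\in[n]$ and all rational $\delta$. Almost every point of $U$ is good. Hence we can choose good $b,b'$ with $\Lambda(b)\ne\Lambda(b')$ such that all the points $b_j=b+t_j(b'-b)$ are good. By Lemma~\ref{lem:place}, some $m=\ve_l$ satisfies
\begin{equation}\label{nz}
 m^T(B-A^T)(\Lambda(b_j))_j\ne0 .
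\end{equation}

In Lemma~\ref{lem:loop} take $c=\one\otimes b+\alpha\otimes(b'-b)$, $v=0$, $D_\eps=B\prox_{\eps g}(A\,\cdot)$ and a small rational $\delta$. The loops $y_j=(Az)_j=b_j+\Gamma+\delta A_{jl}\eta$ lie in $\Omega\setminus\mathcal S$, where $\nabla g$ is relatively continuous. So $\zeta_j=\nabla g(y_j)$ is a loop, and $[\zeta_j,y_j]=\int(g\circ y_j)'=0$.

Put $y_{\eps}=Az_\eps$. By Lemma~\ref{lem:prox}, the vectors $(y_{\eps,j}-\prox_{\eps g}(y_{\eps,j}))/\eps$ are uniformly bounded, and they are subgradients of $g$ at points that tend uniformly to $y_j$. Since $\partial g$ has a closed graph and $\TT$ is compact, they tend uniformly to $\zeta_j$. Thus \eqref{exp} holds with $d=0$ and $w=-B\zeta$. As $[\zeta,Az]=0$,
\[ \omega=-[\zeta,(B^T-A)z]=-\delta\,m^T(B-A^T)([\zeta_j,\eta])_j . \]
When $\delta\to0$ through the rationals, $[\zeta_j,\eta]\to\Lambda(b_j)$. By \eqref{nz}, $\omega\ne0$ for small $\delta$. Lemma~\ref{lem:loop} applies with $\eps=\gamma$.
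\end{proof}

\subsubsection*{Proof of Theorem \ref{thm:main}}
(i) If $A=\Pi$, then $D(z)=\Pi P(\Pi z)$, so under (a) we may assume $B=A^T$. Then $D$ is the gradient of the convex function $\Psi(z)=\sum_i(\gamma g+\frac12\|\cdot\|^2)^*((Az)_i)$, and Lemma~\ref{lem:descent} applies with $\nu=0$. Under (b), $D$ is affine. Its linear part $M\otimes J$ is symmetric with eigenvalues at least $-\rho$, so the lemma applies with $\nu=\rho$. In both cases $\mathcal E$ is continuous, so $\ell<(1-\nu)/(2+\nu)$ gives $\sum_r\|\Delta x^r\|^2<\infty$ on bounded runs. Case (c) is Lemma~\ref{lem:line}. In all cases $\|\Delta\lambda^r\|\le L\|\Delta x^r\|$ for $r\ge1$.

(ii) It suffices to find an $\ell$-cycle for $D$ for all small $\gamma$. Indeed, the losses $f_i=\beta\phi_i$ grow quadratically and $g$ has an affine minorant, so \eqref{P} is coercive. The cycle is attracting by Lemma~\ref{lem:stable}, because $x^1$ depends continuously on $(x^0,\lambda^0)$.

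After a translation, the affine hull of $\dom g$ is a subspace $V$ of dimension at least two. An $\ell$-cycle for $g|_V$ gives one for $g$, on extending each $\phi_i$ by the term $\frac\delta2\|\cdot\|^2$ on $V^\perp$. So we may assume that $V=\RR^p$ and $\Omega=\operatorname{int}\dom g\ne\emptyset$.

We shall magnify $g$ at a point $x_*$ where $\Sigma=\partial g(x_*)$ is nonempty. Lemma~\ref{lem:prox}(iii), applied to $g-\langle y,\cdot\rangle$, shows that for every $y$,
\[ Q_\gamma(y):=\frac{\prox_{\gamma g}(x_*+\gamma y)-x_*}{\gamma}\ \longrightarrow\ Q(y):=y-\operatorname{Proj}_\Sigma(y)\qquad(\gamma\to0). \]
If $BQ(A\,\cdot)$ has an $\ell$-cycle, then by Lemma~\ref{lem:stable} so does $BQ_\gamma(A\,\cdot)$ for all small $\gamma$. Replacing its points $x_i^r$ by $x_*+\gamma x_i^r$, and its functions $\phi_i$ by $\gamma^2\phi_i((\cdot-x_*)/\gamma)$, gives an $\ell$-cycle for $D$. There are now three cases.

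\emph{Case 1: $M\ne M^T$.} Let $x_*\in\Omega$ be a point of differentiability, so that $BQ(Az)=Mz-\one\otimes\nabla g(x_*)$. Choose $m,\tilde m$ with $m^T(M-M^T)\tilde m\ne0$. Apply Lemma~\ref{lem:loop} to the loops \eqref{circle} with $c=0$, $w=0$ and $v=\tilde m\otimes\eta'$. Here $\omega=\delta\,m^T(M-M^T)\tilde m\ne0$.

\emph{Case 2: some $\Sigma=\partial g(x_*)$ has dimension one.} Since $\Omega\ne\emptyset$, the closed convex set $\Sigma$ contains no line. It is thus a segment or a ray, issuing from an endpoint $\xi$ in a direction $-e$. Then $Q$ satisfies \eqref{kink} on the whole half-space, and Lemma~\ref{lem:kink} applies.

\emph{Case 3: neither of the above.} As (b) fails and $M=M^T$, $g$ is not a generalised quadratic. Suppose that $g$ had degree at most two on $\Omega$. Being closed and convex, it would equal that polynomial plus the indicator of $\overline\Omega$, with $\overline\Omega\ne\RR^p$. Take a boundary point nearest to some interior point. A ball in $\overline\Omega$ touches it, so the normal cone there is a ray. This is Case~2, a contradiction. Hence Lemma~\ref{lem:curved} applies.

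(iii) Here $p\ge2$, since (c) fails. For every $\gamma>0$, the map $Q=P$ itself satisfies \eqref{kink}. Take $e$ to be the first coordinate vector, $\xi=\gamma(1,\dots,1)$, $s_0=2\gamma$ and
\[ U=\{u:\ u_1\ge0,\ u_2,\dots,u_p>0,\ \|u\|<1\}. \]
This set has diameter $\sqrt2$. Apply Lemma~\ref{lem:kink} to a loop of diameter greater than $1$. \hfill$\blacksquare$

\subsubsection*{Proof of Theorem \ref{thm:bal}}
Square summability was proved above. Since $\nabla\Theta(z^r)=x^r$ and $\|\Delta z^r\|\ge(1-\ell)\|\Delta x^r\|$,
\[ \|\nabla\mathcal E(z^{r+1})\|=\|D(z^r)-D(z^{r+1})-\kappa\Delta a^r\|\le2\|\Delta z^r\| . \]
By Lemma~\ref{lem:descent}, each step lowers $\mathcal E$ by at least a fixed positive multiple of $\|\Delta z^r\|^2$. A bounded sequence with these two properties converges if $\mathcal E$ is $C^1$ and semialgebraic \cite[Thm.~2.9]{ABS}, which is the case for semialgebraic data. Then $x^r=\nabla\Theta(z^r)$ and $\lambda^r$ converge too. If $\dom g$ is bounded, then $\|D\|\le R$ for some $R$, and \eqref{rec} gives $(1-\ell)\|x^{r+1}\|\le R+\ell\|x^r\|$. As $\ell<1/2$, the run is bounded.

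At a fixed point, put $z=x+\lambda/\beta$ and $y=Az$, so that $x=A^TP(y)$. We have $\|P(y)_\perp\|\le\|P(y)-P(\Pi y)\|\le\|y_\perp\|\le\sqrt\rho\|z_\perp\|$, and so $\|x_\perp\|\le\rho\|z_\perp\|$. It follows that $\|z_\perp\|\le H$, $\|y_\perp\|\le\sqrt\rho H$ and $\|x_\perp\|\le\rho H$. Next,
\[ \bar x-P(\bar y)=n^{-1}\sum_i\big(P(y_i)-P(\bar y)\big) \]
has norm at most $\|y_\perp\|/\sqrt n$. If the Jacobian of $P$ is $K$-Lipschitz, the first-order terms cancel and the norm is at most $K\|y_\perp\|^2/(2n)$. Finally, $\bar y=\bar z$ differs from $\bar x-(n\beta)^{-1}\sum_i\nabla f_i(\bar x)$ by at most $\ell\|x_\perp\|/\sqrt n$. \hfill$\blacksquare$

\section{The Sparse PCA Problem}\label{sec:pca}
The losses in Theorem~\ref{thm:main} come from interpolation. In place of a numerical study, we give an exact example for the test problem of \cite{MMS},
\begin{equation}\label{pca}
 \underset{\|x\|\le1}{\text{minimize}}\quad-\sum_{i=1}^n\|R_ix\|^2+\mu\|x\|_1 .
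\end{equation}
By Theorem~\ref{thm:bal}, the balanced algorithm converges on \eqref{pca} from every initial point when $\beta>2L$, where $L=2\max_i\|R_i\|^2$. The original order has no such guarantee. The next statement covers, for example, the ring of $20$ agents with Metropolis weights $1/3$.

\begin{proposition}
Let $W$ be a symmetric nonsingular weight matrix, $\tau\ge1$, $A=W^\tau$, $B=I$, $p=6$ and $\mu>0$. For every sufficiently large $\beta$ there are matrices $R_i$ with $2\|R_i\|^2\le5\mu/n$, and a bounded run of \eqref{alg} on \eqref{pca}, such that $\|x^{r+1}-x^r\|$ is a positive constant.
\end{proposition}
\begin{proof}
Identify $\RR^3$ isometrically with $\RR\oplus\CC$, so that $(1,1,1)$ becomes $(\sqrt3,0)$. A vector $(s,\zeta)$ has three positive coordinates when $s>\sqrt2|\zeta|$. Applying this to both halves of $\RR^6$ gives $\RR^6=\RR^2\oplus\CC^2$. All sequences below have the form $u_i^r=(\check u_i,\mathrm e^{\ii\vartheta r}\hat u_i)$ with a common $\vartheta$.

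Since $A\ve_1\ne\ve_1$ and the columns of $A^{-1}$ sum to one, there is $l\ne1$ with $(A^{-1})_{1l}=(A^{-1})_{l1}\ne0$. Let $m=\ve_l$. For small $\delta>0$ and small $k\in\one^\perp$, put $c=\delta(\one-\ve_1)$ and
\[ \hat u_i=\tfrac13(1+\ii k_i,\ \delta m_i),\qquad \check u_i=\Big(\sqrt{1-\|\hat u_i\|^2-c_i^2},\ c_i\Big). \]
Each $u_i^r$ is a unit vector. Its coordinates are positive, except that the last three coordinates of $u_1^r$ vanish. Let $s_i^r$ be the vector of ones for $i\ne1$, and let $\check s_1=(\sqrt3,\sqrt3-2\delta)$ and $\hat s_1=(0,\ii\delta)$. Then $s_i^r\in\partial\|\cdot\|_1(u_i^r)$. As $u_i^r$ is normal to the ball, $y^r=(1+\gamma)u^r+\gamma s^r$ satisfies $P(y^r)=u^r$. The first two equations of \eqref{rec} hold with
\[
 z^r=A^{-1}y^{r+1},\qquad \check a=\check u-\check z,\qquad
 \hat a=\frac{\hat u-\hat z}{1+\kappa-\kappa\mathrm e^{-\ii\vartheta}},\qquad x^r=z^r+a^r .
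\]

We choose $k$ and $\vartheta$ so that $F_i:=\operatorname{Im}(\hat z_i^*\hat a_i)=0$ for all $i$. The map $F$ is smooth in $(k,\vartheta,\delta,\gamma)$ near the origin, and it vanishes when $(k,\vartheta,\delta)=0$. At the origin its derivative in $(k,\vartheta)$ is
\[ (k,\vartheta)\mapsto\tfrac19\big((I-A^{-1})k-\vartheta\one\big), \]
an isomorphism from $\one^\perp\times\RR$ to $\RR^n$. For each small $\gamma>0$, the implicit function theorem gives solutions with $(k,\vartheta)\to0$ as $\delta\to0$. If $\vartheta$ were zero for some $\delta>0$, the symmetry of $A$ would give
\[ 0=\sum_iF_i=\operatorname{Im}(\hat y^*A^{-1}\hat u)=\gamma\operatorname{Im}(\hat s^*A^{-1}\hat u)=-\tfrac13\gamma\delta^2(A^{-1})_{1l}, \]
which is false. So $\vartheta$ is small and nonzero.

As $\delta\to0$,
\[ \hat x_i\to(\tfrac13,0),\quad \hat a_i\to-\gamma(\tfrac13,0),\quad \check x_i\to(\tfrac{\sqrt8}3,0),\quad \check a_i\to-\gamma(\tfrac{\sqrt8}3+\sqrt3,\sqrt3). \]
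The number $\hat a_i^*\hat x_i$ is real because $F_i=0$. Hence, for small $\delta$,
\[ G_i=\frac{\check a_i\check a_i^T}{\check a_i^T\check x_i}\oplus\frac{\hat a_i\hat a_i^*}{\hat a_i^*\hat x_i} \]
is a symmetric negative semidefinite operator on $\RR^6$ of norm at most $5\gamma$, and $G_ix_i^r=a_i^r$ for all $r$. Choosing $2R_i^TR_i=-\beta G_i$ gives the last equation of \eqref{rec}. Along this run, $\|\Delta x^r\|=|\mathrm e^{\ii\vartheta}-1|\,\|\hat x\|>0$.
\end{proof}

We do not claim that this run is attracting. Its existence rules out a continuous strict Lyapunov function for the original iteration on these instances of \eqref{pca}.

\section{Conclusion}\label{sec:con}
We have classified the regularisers for which Distributed ADMM with a fixed number of consensus steps is guaranteed to come to rest under a large penalty. With symmetric weights and inexact averaging, only generalised quadratics and regularisers whose domain lies in a line have this property. All others admit attracting cycles. Taking half of the consensus steps on each side of the proximal step restores descent for every convex regulariser at the same communication cost.

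\end{document}
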